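# Exact Mean-Square Stability Conditions for Random Access Control Systems with I.I.D. Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study several linear control loops whose sensors harvest energy and share a fading collision channel. Calvo-Fullana et al. proposed a stability condition for this system in terms of average reception and harvesting rates. We show that it is neither sufficient nor necessary for mean-square stability, and we replace it. We assume i.i.d. fading and bounded i.i.d. harvests with known distributions, and a free, error-free exchange of reports with bounded delay. A one-slot optimization problem defines an index $\Lambda$. For arbitrary plants, if $\Lambda<1$, a decentralized algorithm stabilizes all loops exponentially in mean square once the batteries exceed an explicit size. If the open-loop and closed-loop matrices of each plant are simultaneously triangularizable, $\Lambda<1$ is also necessary, whatever the battery size. For invertible matrices, the battery size we need is inversely proportional to the stability margin, and this order cannot be improved in general. For arbitrary plants and prescribed batteries, we give a necessary and sufficient condition in terms of finite-horizon problems. The results concern policies that do not read the plant states, and hold both with and without acknowledgments.

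**Index Terms.** Energy harvesting, mean-square stability, networked control systems, random access.

## I. Introduction

Sensors that draw power from their surroundings allow many feedback loops to be closed without cables or battery replacement. They depend on two random resources, a shared medium and a supply of energy. An unstable plant diverges geometrically while either is missing. A designer therefore needs to know which collections of plants a given network can support.

Gatsis, Ribeiro and Pappas [2] designed channel-aware random access for conventionally powered loops by turning each control requirement into a reception probability. Calvo-Fullana, Antón-Haro, Matamoros and Ribeiro [1] added energy harvesting. Their main result [1, Theorem 9] assumes that these probabilities are strictly feasible within the mean harvest. It states that a dual subgradient algorithm then attains them on time average, and concludes that all loops are stable.

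Exact conditions are known for parts of this problem. For one harvesting sensor, Watkins et al. [3], [4] give a stability test for a fixed policy and show that greedy transmission decides stabilizability of a scalar plant. For several estimators with a central scheduler and no energy constraint, Liu et al. [5] show that only the most unstable process matters. Xu, Mo and Xie [6] obtain an exact condition for a two-dimensional plant by scheduling its modes over one lossy channel. We know of no exact condition that combines several loops, collisions and harvesting.

This paper gives such conditions for the model of Section II, which has i.i.d. fading, bounded i.i.d. harvests and reliable reports with bounded delay.

1. The hypothesis of [1] does not imply mean-square stability, even for the plants simulated there (Proposition 2). It is also far from necessary (Section VI).
2. The condition $\Lambda<1$ is sufficient for all plants, given batteries of an explicit size. It is necessary for simultaneously triangularizable plants, which include scalar plants and commuting pairs. For these plants, $\Lambda$ then gives the best decay rate over all battery sizes, whatever the delay (Theorem 9).
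3. The reception-rate guarantee of [1] holds for our algorithm under a weaker feasibility hypothesis, with an exponential bound on every time window (Corollary 10).
4. For arbitrary plants, capacities and delay, the loops can be stabilized together if and only if each weighted geometric mean of their gains can be contracted separately (Theorem 11).

Several ideas come from earlier work. Using the battery deficit as a price is taken from [1] and from Huang and Neely [7]. The logarithm of a plant's variance behaves like a queue, and our weights are related to the exponential rule, whose large-deviations optimality was proved by Stolyar [8]; see also [9], [10]. Jagannathan and Modiano [11] showed that infrequent queue reports can preserve an overflow exponent. Passing from weighted objectives to a simultaneous guarantee follows the pattern of Blackwell's approachability theorem [12].

Our guarantee has two costs. Unlike the algorithm of [1], ours uses a table computed from the fading and harvesting distributions. Also, our constants are large, so we obtain no tight bound on the steady-state variance.

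Section II describes the model. Section III defines the index, Section IV gives the algorithm, and Section V proves the main results. Section VI evaluates examples, and Section VII concludes.

## II. System Model

### A. Control Model

There are $M$ plants, with states $x_i[t]\in\mathbb R^{n_i}$. Let $\gamma_i[t]=1$ if controller $i$ receives a packet in slot $t$, and $\gamma_i[t]=0$ otherwise. As in [1],

$$
x_i[t+1]=\begin{cases}A_{c,i}x_i[t]+w_i[t],&\gamma_i[t]=1,\\ A_{o,i}x_i[t]+w_i[t],&\gamma_i[t]=0.\end{cases}\tag{1}
$$

The noise $w_i[t]$ is i.i.d. with mean zero and covariance $C_i$, and is independent of the network.

### B. Communication Model

The channel states $h_i[t]\ge0$ are i.i.d. over time and independent across sensors. A *rule* is a measurable function $z_i:\mathbb R^+\to[0,1]$. Under this rule, sensor $i$ transmits with probability $z_i(h_i[t])$. We write $u_i[t]\in\{0,1\}$ for its action.

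A transmitted packet is decodable with probability $q(h_i[t])$, where $q$ is measurable. Each pair of simultaneous transmissions collides with probability $q_c$. All these coin flips are independent. A packet is received if it is decodable and suffers no collision. Given the channel states and the actions, this has probability

$$
\pi_i[t]=q(h_i[t])\,u_i[t]\prod_{j\ne i}\bigl(1-q_cu_j[t]\bigr).\tag{2}
$$

The harvest vectors $e[t]\in[0,\bar e]^M$, with $\bar e\ge1$, are i.i.d. and independent of the channels and coin flips. Their components may be dependent. A transmission costs one unit of energy, so

$$
u_i[t]\le b_i[t],\qquad b_i[t+1]=\min\{b_i[t]-u_i[t]+e_i[t],\,b_i^{\max}\}.\tag{3}
$$

In [1], the probability $z_i(h_i[t])$ takes the place of $u_i[t]$ in (3). We call this *fluid accounting* and say when a result covers it too.

Sensor $i$ observes $h_i$, $u_i$, $e_i$ and $b_i$. We treat two variants together. Without acknowledgments, as in [1], put $\chi_i[t]=\pi_i[t]$. With acknowledgments, the sensor also learns $\gamma_i[t]$ at the end of the slot, and we put $\chi_i[t]=\gamma_i[t]$.

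Let $\mathcal F_t$ be generated by $b[0]$ and the observations of all sensors before slot $t$. A *policy* selects an $\mathcal F_t$-measurable vector of rules in each slot, subject to (3). It has *delay* $D\ge0$ if the rule of each sensor depends only on that sensor's own past and on $\mathcal F_{t-D}$. As in [1], the exchange of reports is not charged to the batteries, and policies do not read the plant states.

In both variants, given $\mathcal F_\infty$, the variables $\gamma_i[0],\gamma_i[1],\dots$ are independent with means $\chi_i[0],\chi_i[1],\dots$. Without acknowledgments, this holds because the decoding and collision coins affect no observation.

### C. Control Performance

Fix target rates $\rho_i\in(0,1]$. A policy *meets the requirement* if there are $r\in(0,1)$ and $c<\infty$ such that

$$
\mathbb E\|x_i[t]\|^2\le c\,(r\rho_i)^t\|x_i[0]\|^2+c\tag{4}
$$

for all $i$, $t$, initial states and initial battery levels. For $\rho_i=1$ this is exponential mean-square stability. Below, $c$ denotes constants that do not depend on time or on the initial conditions.

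Put $\bar A_i(0)=\rho_i^{-1/2}A_{o,i}$ and $\bar A_i(1)=\rho_i^{-1/2}A_{c,i}$, and define

$$
\Phi_i(t,s)=\bar A_i(\gamma_i[t-1])\cdots\bar A_i(\gamma_i[s]),\qquad
S_i(t,s)=\mathbb E\bigl[\|\Phi_i(t,s)\|_F^2\mid\mathcal F_\infty\bigr].
$$

The gain $S_i(t,s)$ is a function of $\chi_i[s],\dots,\chi_i[t-1]$. By conditional independence, $S_i(t,s)\le S_i(t,l)S_i(l,s)$ for $s\le l\le t$.

**Proposition 1 (Control performance).** *Let $0<r<1$. If $\mathbb ES_i(t,s)\le cr^{t-s}$ for all $i$ and $s\le t$, then (4) holds. Conversely, (4) implies $\mathbb ES_i(t,0)\le cr^t$.*

*Proof.* The noise is independent of the receptions, so

$$
\mathbb E\|x_i[t]\|^2=\rho_i^t\,\mathbb E\|\Phi_i(t,0)x_i[0]\|^2+\sum_{s=1}^t\rho_i^{t-s}\,\mathbb E\operatorname{tr}\bigl(\Phi_i(t,s)C_i\Phi_i(t,s)^T\bigr).\tag{5}
$$

Summing a geometric series gives the first claim. For the second, let $x_i[0]$ be $R$ times a coordinate vector, divide by $R^2$, let $R\to\infty$, and sum over the coordinates. ∎

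## III. Random Access Communication

Given $P_i\succ0$, let $p_i$ be the least $p\ge0$ with $pA_{c,i}^TP_iA_{c,i}+(1-p)A_{o,i}^TP_iA_{o,i}\preceq\rho_iP_i$. The feasibility hypothesis of [1, Theorem 9] is that some rules satisfy

$$
\mathbb E[q(h_i)z_i]\prod_{j\ne i}(1-q_c\mathbb Ez_j)>p_i,\qquad \mathbb Ez_i<\mathbb Ee_i\qquad\text{for all }i.\tag{6}
$$

This condition sees only the mean harvest, whereas second moments are sensitive to rare droughts (compare [3], [4]).

**Proposition 2 (Averages do not suffice).** *Take the scalar plants of [1, Section VI], with $(A_{o,1},A_{c,1})=(1.1,0.15)$, $(A_{o,2},A_{c,2})=(1.05,0.1)$, $\rho_i=0.8$ and $q_c=0.25$. Suppose $\mathbb Eq(h_i)\ge0.9$, and let $e_i[t]$ be $5$ with probability $0.1$ and $0$ otherwise. Then (6) holds. Yet if $x_1[0]\ne0$, then $\mathbb Ex_1[t]^2\to\infty$ for every policy and all capacities, under either accounting.*

*Proof.* Here $p_2<p_1<0.346$. The rules $z_i\equiv0.45$ use less than the mean harvest $0.5$ and give reception probabilities above $0.359$. So (6) holds.

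With probability $0.9^t$, sensor 1 harvests nothing in the first $t$ slots. Given this event, its expected number of transmissions is at most $b_1[0]$ under either accounting. By (5) and Jensen's inequality,

$$
\mathbb Ex_1[t]^2\ge x_1[0]^2\,(0.9\cdot1.21)^t\,(0.0225/1.21)^{b_1[0]}.
$$

Finally, $0.9\cdot1.21>1$. ∎

### A. A Stability Index for Energy Harvesting

For each plant, fix a basis of $\mathbb C^{n_i}$ in which $\bar A_i(0)$ and $\bar A_i(1)$ are block upper triangular with the same block sizes. A single block is always allowed. Each pair of diagonal blocks is a *mode*. Number the modes of all plants $k=1,\dots,N$. Mode $k$ belongs to plant $i(k)$ and has blocks $B_k(0),B_k(1)$ of size $m_k$.

All modes can be taken *scalar* ($m_k=1$) exactly when each pair $A_{o,i},A_{c,i}$ is simultaneously triangularizable. This covers scalar plants and commuting pairs. In particular, it covers the estimation error dynamics $A_{c,i}=0$ with arbitrary $A_{o,i}$.

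For $\kappa\ge0$, $\chi\in[0,1]$ and $X\succeq0$ with unit trace, put

$$
\mathcal L_k(\chi)X=(1-\chi)B_k(0)XB_k(0)^*+\chi B_k(1)XB_k(1)^*,\qquad
g_k(\chi,X)=\operatorname{tr}\bigl(\mathcal L_k(\chi)X\bigr)+\kappa .
$$

Let $g_{\min}$ and $g_{\max}$ be the extreme values of $g_k(\chi,X)$ over $k,\chi,X$. We only use values of $\kappa$ with $g_{\min}>0$. These include every $\kappa>0$, and also $\kappa=0$ if all plant matrices are invertible. Set

$$
\bar\beta=\ln(g_{\max}/g_{\min}),\qquad G=\max\{1,|\ln g_{\min}|,|\ln g_{\max}|\}.
$$

Take weights $\theta$ in the probability simplex $\Delta_N$, prices $\beta\in[0,\infty)^M$ and a vector of rules $z$. Define the one-slot cost

$$
H(\theta,\beta,z)=\max_{X_1,\dots,X_N}\mathbb E\Bigl[\exp\bigl(\beta^T(u-e)\bigr)\prod_kg_k(\chi_{i(k)},X_k)^{\theta_k}\Bigr].\tag{7}
$$

No battery constraint is imposed in (7). For scalar modes, $X_k=1$ and the maximum disappears. The *index* $\Lambda$ is defined by

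$$
J(\theta,\beta)=\inf_zH(\theta,\beta,z),\qquad \Lambda_\kappa=\sup_{\theta,\beta}J(\theta,\beta),\qquad \Lambda=\lim_{\kappa\downarrow0}\Lambda_\kappa.\tag{8}
$$

The limit exists by monotonicity. For invertible matrices $\Lambda=\Lambda_0$, because adding $\kappa$ changes every gain by a factor $1+O(\kappa)$. The index depends on whether there are acknowledgments, but not on the delay or the capacities.

**Proposition 3 (Access table).**

*(a) The supremum in (8) is attained with $\beta\in[0,\bar\beta]^M$.*

*(b) For each $\lambda>\Lambda_\kappa$ there is a Borel map $(\theta,\beta)\mapsto z^{\theta,\beta}$ with finitely many values such that $H(\theta,\beta,z^{\theta,\beta})\le\lambda$, and $z_i^{\theta,\beta}\equiv0$ whenever $\beta_i\ge\bar\beta$.*

*(c) If all modes are scalar, the rules in (8) and in (b) can be taken $\{0,1\}$-valued. Moreover, $J$ is unchanged if $u_i$ is replaced by $z_i(h_i)$ in the exponential of (7).*

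*Proof.* Let $\beta_i'=\min\{\beta_i,\bar\beta\}$. Obtain $z'$ from $z$ by silencing the sensors with $\beta_i\ge\bar\beta$. Then

$$
H(\theta,\beta,z')\le H(\theta,\beta',z')\le H(\theta,\beta',z).\tag{9}
$$

The first inequality holds because $u_i-e_i\le0$ for a silent sensor. For the second, run both vectors of rules with the same random variables. If no silenced sensor would have transmitted, the integrand is unchanged. Otherwise the exponential falls by a factor of at least $g_{\max}/g_{\min}$, and the product of gains rises by at most that factor.

The function $\ln H$ is Lipschitz in $(\theta,\beta)$, uniformly in $z$. Hence $J$ is continuous, and (9) gives (a).

The open sets $\{H(\cdot,\cdot,z)<\lambda\}$ cover the compact set $\Delta_N\times[0,\bar\beta]^M$. Take a finite subcover. Given $(\theta,\beta)$, choose the first $z$ whose set contains $(\theta,\beta')$, and output $z'$. This proves (b).

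For (c), fix $h_i$ and the rules of the other sensors. With $z=z_i(h_i)$, the conditional cost has the form $(1-z)c_0+z\,\mathrm e^{\beta_i}c_1$ with $c_0,c_1>0$. Under fluid accounting it has the form

$$
\mathrm e^{\beta_iz}\bigl((1-z)c_0+zc_1\bigr)\ge c_0^{1-z}(\mathrm e^{\beta_i}c_1)^z\ge\min\{c_0,\mathrm e^{\beta_i}c_1\}.
$$

In both cases an endpoint $z\in\{0,1\}$ is optimal. Improve the sensors one at a time. The two accountings agree on $\{0,1\}$-valued rules. ∎

## IV. Random Access Algorithm

Suppose $\Lambda<1$. Choose $\kappa,\lambda,r$ with $\Lambda_\kappa<\lambda<r<1$, and take the table of Proposition 3. Set

$$
\delta=\ln\frac r\lambda,\quad K=\max\Bigl\{G,\frac{8(D+1)G^2}{\delta}\Bigr\},\quad \eta=(NK^2)^{-K},\quad \epsilon=\frac{\delta}{2M\bar e^2(D+1)}.\tag{10}
$$

The algorithm tracks a surrogate covariance $\Sigma_k$ for each mode. Write $Y_k=\operatorname{tr}\Sigma_k$ and $\bar Y=\max_kY_k$. Starting from $\Sigma_k[0]=I/m_k$, let

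$$
\Sigma_k[t+1]=\mathcal L_k(\chi_{i(k)}[t])\Sigma_k[t]+\kappa\Sigma_k[t]+\eta\bar Y[t]\,I/m_k.\tag{11}
$$

With $g_k[t]=g_k(\chi_{i(k)}[t],\Sigma_k[t]/Y_k[t])$, the traces satisfy

$$
Y_k[0]=1,\qquad Y_k[t+1]=g_k[t]Y_k[t]+\eta\bar Y[t].\tag{12}
$$

The weights and prices are

$$
\theta_k[t]=\frac{Y_k[t]^{1/K}}{\sum_jY_j[t]^{1/K}},\qquad \beta_i[t]=\epsilon\bigl(b_i^{\max}-b_i[t]\bigr).\tag{13}
$$

> **Algorithm 1.** All sensors are silent for $t<D$. In each slot $t\ge D$, sensor $i$ does the following.
>
> 1. Compute $\theta=\theta[t-D]$ and $\beta=\beta[t-D]$ from the reports.
> 2. Transmit with probability $z_i^{\theta,\beta}(h_i[t])$.
>
> In every slot, each sensor reports its battery level. It also reports $\gamma_i[t]$ if there are acknowledgments, and $(u_i[t],q(h_i[t]))$ otherwise.

### A. Energy Causality

**Proposition 4 (Energy causality).** *Algorithm 1 satisfies $u_i[t]\le b_i[t]$ from any initial battery levels, provided that*

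$$
b_i^{\max}\ge(D+1)\Bigl(1+\frac{2M\bar e^2\bar\beta}{\delta}\Bigr)\qquad\text{for all }i.\tag{14}
$$

*Proof.* Condition (14) reads $b_i^{\max}\ge\bar\beta/\epsilon+D+1$. If sensor $i$ transmits in slot $t$, then $\beta_i[t-D]<\bar\beta$, so $b_i[t-D]>D+1$. The level falls by at most one unit per slot, so $b_i[t]>1$. ∎

### B. Asynchronous Operation

All sensors use the same outdated weights, so they read the same entry of the table. The next lemma shows that the delay costs little. It concerns the function

$$
W[t]=\Bigl(\sum_kY_k[t]^{1/K}\Bigr)^K,\qquad\text{which satisfies}\quad \bar Y[t]\le W[t]\le N^K\bar Y[t].\tag{15}
$$

We use Hoeffding's lemma: if $Z$ lies in an interval of length $\ell$, then $\ln\mathbb E\exp Z\le\mathbb EZ+\ell^2/8$.

**Lemma 5.** *Let $K\ge G\ge1$ and $\eta=(NK^2)^{-K}$. Let $Y_k[t]$ obey (12) for any numbers with $|\ln g_k[t]|\le G$, and put $\eta'=\eta\,\mathrm e^{-G}/2$. Then*

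$$
\bar Y[t+1]\le2\mathrm e^G\bar Y[t],\qquad Y_k[t]\ge\eta'\bar Y[t],\qquad \mathrm e^{-G}\le\frac{Y_k[t+1]}{Y_k[t]}\le3\mathrm e^G.\tag{16}
$$

*Moreover, for $t\ge D$,*

$$
W[t+1]\le W[t]\,\exp\Bigl(\frac{4(D+1)G^2}{K}\Bigr)\prod_kg_k[t]^{\theta_k[t-D]}.\tag{17}
$$

*Proof.* The first bound in (16) follows from $\eta\le1$. It gives $Y_k[t+1]\ge\eta\bar Y[t]\ge\eta'\bar Y[t+1]$, which is the second; the case $t=0$ is trivial. Substituting the second bound in (12) gives the third.

Let $a=\sum_k\theta_k[t]g_k[t]^{1/K}$, so that $a\ge\mathrm e^{-G/K}>1/3$. Since $y\mapsto y^{1/K}$ is subadditive,

$$
\Bigl(\frac{W[t+1]}{W[t]}\Bigr)^{1/K}\le a+N\eta^{1/K}=a+K^{-2}\le a(1+3K^{-2}).
$$

Applying Hoeffding's lemma to $a$ gives

$$
\ln\frac{W[t+1]}{W[t]}\le\sum_k\theta_k[t]\ln g_k[t]+\frac{G^2/2+3}{K}.
$$

It remains to replace $\theta[t]$ by $\theta[t-D]$. Let $v_k=\ln(Y_k[t]/Y_k[t-D])$. By (16), these numbers lie in an interval of length $D(2G+\ln3)\le4GD$. For $s\in[0,1]$, let $\vartheta(s)\in\Delta_N$ have entries proportional to $\theta_k[t-D]\exp(sv_k/K)$. This path joins $\theta[t-D]$ to $\theta[t]$, and

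$$
\frac{d}{ds}\sum_k\vartheta_k(s)\ln g_k[t]=\frac1K\operatorname{Cov}_{\vartheta(s)}(\ln g[t],v)\le\frac{G\cdot2GD}{K}.
$$

Here we used that a standard deviation is at most half the range. Finally, $G^2/2+3+2G^2D\le4(D+1)G^2$. ∎

## V. Stability Analysis

We first show that $W$ dominates every plant and decays in expectation under Algorithm 1. We then bound the decay of any policy from below.

**Lemma 6.** *Under (11), $S_i(t,s)\le c\,W[t]/W[s]$ for all $i$ and $s\le t$.*

*Proof.* A fixed change of basis alters $S_i$ by a bounded factor, so we may work in the block triangular basis. Conjugating by $\operatorname{diag}(I,\tau I,\tau^2I,\dots)$ with $\tau$ small preserves the diagonal blocks and makes the other blocks arbitrarily small. So we may assume that $\bar A_i(\gamma)=B(\gamma)+E(\gamma)$, where $B(\gamma)$ is block diagonal and

$$
2\|B(\gamma)\|\,\|E(\gamma)\|+\|E(\gamma)\|^2\le\eta/n_i,\qquad\gamma=0,1.
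$$

Let $\Sigma[t]$ be block diagonal with blocks $\Sigma_k[t]$, for $i(k)=i$. Since $0\preceq\Sigma[t]\preceq\bar Y[t]I$,

$$
\bar A_i(\gamma)\Sigma[t]\bar A_i(\gamma)^*\preceq B(\gamma)\Sigma[t]B(\gamma)^*+\eta\bar Y[t]I/n_i.
$$

Average over $\gamma$ with weights $1-\chi_i[t]$ and $\chi_i[t]$. By (11), the right side is then at most $\Sigma[t+1]$. Conditional independence and induction give

$$
\mathbb E\bigl[\Phi_i(t,s)\Sigma[s]\Phi_i(t,s)^*\mid\mathcal F_\infty\bigr]\preceq\Sigma[t].
$$

By (11) and (16), $\Sigma[s]\succeq\eta'\bar Y[s]I/n_i$. Take traces and use (15). ∎

**Lemma 7.** *Under Algorithm 1 and (14), $\mathbb E\bigl[W[t]/W[s]\bigr]\le cr^{t-s}$ for all $s\le t$.*

*Proof.* The deficits $d_i=b_i^{\max}-b_i$ obey $d_i[t+1]=(d_i[t]+u_i[t]-e_i[t])^+$. They change by at most $\bar e$ per slot. With $\Psi[t]=\frac\epsilon2\sum_id_i[t]^2$, we have for $t\ge D$

$$
\begin{aligned}
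\Psi[t+1]-\Psi[t]&\le\beta[t]^T(u[t]-e[t])+\epsilon M\bar e^2/2\\
&\le\beta[t-D]^T(u[t]-e[t])+\epsilon M\bar e^2(D+1).
\end{aligned}
$$

By (10), the last term equals $\delta/2$, and $4(D+1)G^2/K\le\delta/2$. So by (17), $U=W\exp\Psi$ satisfies

$$
U[t+1]\le \mathrm e^\delta U[t]\,\exp\bigl(\beta[t-D]^T(u[t]-e[t])\bigr)\prod_kg_k[t]^{\theta_k[t-D]}.
$$

The weights, the prices and the matrices $\Sigma_k[t]/Y_k[t]$ are $\mathcal F_t$-measurable. Proposition 3(b) therefore gives

$$
\mathbb E[U[t+1]\mid\mathcal F_t]\le\mathrm e^\delta\lambda U[t]=rU[t].
$$

The function $\Psi$ is bounded. By (16), the first $D$ slots contribute a bounded factor. Iterating proves the claim. ∎

**Proposition 8 (Lower bound).** *Let all modes be scalar, and consider any policy under either accounting.*

*(a) Starting from empty batteries, $\sum_i\mathbb ES_i(t,0)\ge\Lambda^t$.*

*(b) If all plant matrices are invertible, then from any initial levels, $\sum_i\mathbb ES_i(t,s)\ge\exp\bigl(-\bar\beta\sum_ib_i^{\max}\bigr)\Lambda^{t-s}$.*

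*Proof.* Let $(\theta,\beta)$ attain $\Lambda_\kappa$, with $\beta\in[0,\bar\beta]^M$. Let $\hat b$ be a deterministic upper bound on $b[s]$. By (3), $\sum_{l=s}^{t-1}(u[l]-e[l])\le\hat b$. Together with the weighted arithmetic–geometric mean inequality, this gives

$$
\sum_k\prod_{l=s}^{t-1}g_k[l]\ \ge\ \exp(-\beta^T\hat b)\prod_{l=s}^{t-1}\Bigl(\exp\bigl(\beta^T(u[l]-e[l])\bigr)\prod_kg_k[l]^{\theta_k}\Bigr).
$$

The modes are scalar, so the conditional mean of the $l$-th factor given $\mathcal F_l$ is $H(\theta,\beta,z)$, where $z$ is the vector of rules used in slot $l$. This is at least $\Lambda_\kappa$. Hence

$$
\sum_k\mathbb E\prod_{l=s}^{t-1}g_k[l]\ge\exp(-\beta^T\hat b)\,\Lambda_\kappa^{t-s}.\tag{18}
$$

Under fluid accounting, replace $u_i$ by $z_i(h_i)$ and use Proposition 3(c).

The eigenvalues of $\Phi_i(t,s)$ are the products $\prod_lB_k(\gamma_i[l])$ with $i(k)=i$. Their squared moduli sum to at most $\|\Phi_i(t,s)\|_F^2$. By conditional independence, the left side of (18) at $\kappa=0$ is therefore at most $\sum_i\mathbb ES_i(t,s)$.

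For (a), take $s=0$ and $\hat b=0$, and let $\kappa\downarrow0$. For (b), take $\kappa=0$ and $\hat b=b^{\max}$. ∎

**Theorem 9 (Stability).** *Consider the model of Section II, with or without acknowledgments.*

*(a) Let the plants be arbitrary and suppose $\Lambda<1$. For every $r\in(\Lambda,1)$, every delay $D$ and all capacities satisfying (14), Algorithm 1 is energy causal and satisfies (4).*

*(b) Let all modes be scalar. If any policy satisfies (4), for any delay and capacities, then $r\ge\Lambda$. Hence the requirement can be met with some capacities if and only if $\Lambda<1$. In that case the infimum of the attainable $r$ is $\Lambda$, for every delay.*

*(c) Suppose in addition that the plant matrices are invertible, $C_i\succ0$ and $\rho_i=1$. If $\Lambda\ge1$, then $\sum_i\mathbb E\|x_i[t]\|^2\to\infty$ for every policy, all finite capacities and all initial conditions.*

*For scalar modes, all three statements also hold under fluid accounting.*

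*Proof.* For (a), Proposition 4 gives causality. Lemmas 6 and 7 give $\mathbb ES_i(t,s)\le cr^{t-s}$, and Proposition 1 gives (4).

For (b), Propositions 1 and 8(a) give $\Lambda^t\le cr^t$ for all $t$, so $\Lambda\le r$. The remaining claims follow from (a).

For (c), identity (5) and Proposition 8(b) give $\sum_i\mathbb E\|x_i[t]\|^2\ge c\sum_{s=1}^t\Lambda^{t-s}\ge ct$ with $c>0$.

Under fluid accounting, Proposition 8 still applies, and (a) holds with a $\{0,1\}$-valued table. ∎

For invertible matrices we may take $\kappa=0$, $\lambda=\Lambda^{2/3}$ and $r=\Lambda^{1/3}$. A sufficient capacity is then

$$
(D+1)\Bigl(1+\frac{6M\bar e^2\bar\beta}{\ln(1/\Lambda)}\Bigr).\tag{19}
$$

When energy is never scarce, part (a) contains the strict form of the Lyapunov test used in [1], [2]. Suppose $e_i[t]\ge1$, and that fixed rules give reception probabilities at which the matrix inequality defining $p_i$ is strict. Use one mode per plant, in coordinates where $P_i=I$. The exponential in (7) is then at most one, so $H\le\max_X\sum_k\theta_k\mathbb Eg_k$. For small $\kappa$ this is uniformly below one, and hence $\Lambda<1$.

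Next we recover the reception-rate guarantee of [1]. Condition (6) implies the following hypothesis, with a single vector of rules.

**Corollary 10 (Reception rates).** *Let $p_i\in[0,1]$ and $\xi>0$. Suppose that a random choice among finitely many vectors of rules gives $\mathbb E\gamma_i\ge p_i+\xi$ and $\mathbb Eu_i\le\mathbb Ee_i$ for all $i$. If $b_i^{\max}\ge(D+1)(1+24M\bar e^2/\xi)$, then an instance of Algorithm 1 satisfies*

$$
\Pr\Bigl(\frac1n\sum_{l=s}^{s+n-1}\gamma_i[l]\le p_i+\frac\xi{12}\Bigr)\le c\exp(-\omega\xi n/12)\qquad\text{for all }i,s,n,
$$

*where $\omega=\xi/(1+L^2)$ and $L=1+2M\bar e$. In particular, $\liminf_t\frac1t\sum_{l<t}\gamma_i[l]>p_i$ almost surely.*

*Proof.* Apply the algorithm to auxiliary scalar plants with $\rho_i=1$, $A_{o,i}^2=\mathrm e^{\omega p_i}$ and $A_{c,i}^2=\mathrm e^{\omega(p_i-1)}$, taking $\kappa=0$. Then $\bar\beta\le2\omega$ and

$$
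g_i=\mathrm e^{\omega p_i}\bigl(1-\chi_i(1-\mathrm e^{-\omega})\bigr)\le\exp\bigl(\omega(p_i-\chi_i)+\omega^2/2\bigr).
$$

Fix $\theta$ and $\beta\in[0,\bar\beta]^M$. Let $Z=\theta^T(p-\chi)+\beta^T(u-e)/\omega$, so that $|Z|\le L$. Under the random choice, $\mathbb EZ\le-\xi$. The same therefore holds for one of its vectors of rules. Hoeffding's lemma and Proposition 3(a) give

$$
\ln\Lambda\le-\omega\xi+\omega^2(1+L^2)/2=-\omega\xi/2.
$$

Take $\lambda=\mathrm e^{-\omega\xi/3}$ and $r=\mathrm e^{-\omega\xi/6}$, so that (14) holds. Lemmas 6 and 7 give

$$
\mathbb E\exp\Bigl(\omega\sum_{l=s}^{s+n-1}(p_i-\gamma_i[l])\Bigr)=\mathbb ES_i(s+n,s)\le cr^n.
$$

Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

The time average in [1, Theorem 9] uses the conditional mean of $\gamma_i[l]$ given the past and the current channel states. By the strong law for bounded martingale differences, it has the same lower limit.

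Theorem 9 does not decide the case of small batteries, and its converse needs scalar modes. The next criterion has neither restriction, but it involves more than one slot.

**Theorem 11 (Prescribed batteries).** *In the model of Section II, let the plants, the capacities and the delay $D$ be arbitrary. Some policy with delay $D$ meets the requirement if and only if the following holds. For every $\theta\in\Delta_M$ there are a horizon $T\ge1$ and a policy with delay $D$ such that, starting from empty batteries,*

$$
\mathbb E\prod_iS_i(T,0)^{\theta_i}<1\qquad(\text{with }0^0=1).\tag{20}
$$

*Proof.* If a policy meets the requirement, the left side of (20) is at most $\sum_i\theta_i\mathbb ES_i(T,0)\le cr^T$ by Proposition 1. This proves necessity.

Conversely, (20) remains true when $S_i$ is replaced by $S_i+\kappa$ for a small $\kappa>0$. The left side is then continuous in $\theta$. By compactness, there are $\lambda\in(0,1)$ and finitely many triples (horizon $T_j$, policy, $\kappa_j$) such that every $\theta$ has a triple with value at most $\lambda$.

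Divide time into frames of length $\bar T\ge D$, a common multiple of the $T_j$. In each frame, the sensors choose one triple and run its policy $\bar T/T_j$ times. Each run ignores earlier observations and uses virtual batteries that start empty and obey (3). Since (3) is monotone in the level, the virtual levels never exceed the real ones. The runs are therefore energy causal. Given the past, the runs of a frame are i.i.d.

Let $g_i[m]$ be the product of $S_i+\kappa_j$ over the runs of frame $m$. Then $|\ln g_i[m]|\le G$ for a fixed $G\ge1$. Define $Y[m]$, $\theta[m]$ and $W[m]$ as in Lemma 5, with $N=M$ and one step per frame.

In frame $0$, use any triple. In frame $m\ge1$, use the first triple that works for $\theta[m-1]$. Every sensor knows $\theta[m-1]$ by then, because $\bar T\ge D$. Lemma 5 with a delay of one step gives

$$
\mathbb E\bigl[W[m+1]\mid\mathcal F_{m\bar T}\bigr]\le\lambda\exp(8G^2/K)\,W[m],\qquad m\ge1.
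$$

Choose $K\ge G$ so that this factor is below one. For $l<m$, submultiplicativity, (12), (15) and (16) give

$$
S_i(m\bar T,l\bar T)\le\prod_{a=l}^{m-1}g_i[a]\le\frac{Y_i[m]}{Y_i[l]}\le c\,\frac{W[m]}{W[l]}.
$$

Frame $0$ and incomplete frames contribute bounded factors. Hence $\mathbb ES_i(t,s)\le cr^{t-s}$ for some $r<1$, and Proposition 1 applies. ∎

## VI. Numerical Results

The examples below are evaluated in closed form.

### A. Stability

Take $M$ identical scalar plants with $\rho_i=1$ and $\alpha_o=A_o^2>\alpha_c=A_c^2$. Let $q_c=1$, and let the decoding probability be a constant $q\in(0,1)$. Let the sensors have independent harvests with a common distribution. Put $y=1-q+q\alpha_c/\alpha_o$. Without acknowledgments,

$$
\Lambda=\alpha_o\max\bigl\{\mathbb E\,y^{e_1},\ y^{1/M}\bigr\}.\tag{21}
$$

The first term is the limit set by energy, and the second is the limit set by the medium.

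To prove (21), assume $\alpha_c>0$; the case $\alpha_c=0$ follows by adding $\kappa$ to both gains. By Proposition 3(c), and since collisions are certain, it is optimal to have at most one transmitter. Put $\ell=-\ln y$ and $\varphi(\beta)=\mathbb E\exp(-\beta e_1)$. Then

$$
J(\theta,\beta)=\alpha_o\mathrm e^{-m}\prod_i\varphi(\beta_i),\qquad m=\max_i(\ell\theta_i-\beta_i)^+.
$$

The function $\ln\varphi$ is convex and vanishes at zero, so it is superadditive. It is also nonincreasing. Since $\sum_i\beta_i\ge\ell-Mm$, we get $J\le\alpha_o\mathrm e^{-m}\varphi((\ell-Mm)^+)$. This bound is log-convex for $m\in[0,\ell/M]$ and decreasing afterwards, so it is largest at $m=0$ or $m=\ell/M$. The first value is attained at a vertex $\theta$ with $\beta=\ell\theta$. The second is attained at uniform $\theta$ with $\beta=0$.

With acknowledgments and $e_i\equiv1$, the worst prices are $\beta=0$. The best action is to let the sensor with the largest weight transmit, and so

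$$
\Lambda=\alpha_o\bigl(1-q+q(\alpha_c/\alpha_o)^{1/M}\bigr).\tag{22}
$$

By comparison, (6) requires $p_i<\frac qM(1-\frac1M)^{M-1}$. For $M=10$, $q=0.9$, $A_c=0$ and $e_i\equiv1$, the three conditions are as follows.

| Condition | Admissible $A_o^2$ |
|---|---|
| Hypothesis (6) of [1], as $\rho_i\uparrow1$ | below about $1.036$ |
| Exact, without acknowledgments | below $10^{1/10}\approx1.259$ |
| Exact, with acknowledgments | below $10$ |

The last value is $1/(1-q)$ for every $M$, in agreement with the centralized threshold of [5].

### B. Battery Size

The dependence on the margin in (19) has the best possible order.

**Proposition 12.** *For every $\zeta>0$ there is a scalar system with $M=1$, $\bar e=1$, $\bar\beta=\ln8$ and $\Lambda=\mathrm e^{-\zeta}$ in which no policy meets the requirement unless $b^{\max}>\frac{\ln4}{8\zeta}-\frac12$.*

*Proof.* Let $\rho=1$, $e[t]\equiv\frac12$, $A_o^2=2\mathrm e^{-\zeta}$ and $A_c^2=A_o^2/8$, and take $\kappa=0$. Choose the fading so that $R=1-\frac78q(h)$ lies in $[\frac14,1]$ and $\Pr(R>y)=1/(4\sqrt y)$ for $\frac14\le y<1$. For $0\le\beta\le\ln4$,

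$$
\mathbb E\min\{1,\mathrm e^\beta R\}=\mathrm e^\beta\int_0^{\mathrm e^{-\beta}}\Pr(R>y)\,dy=\tfrac12\mathrm e^{\beta/2}.
$$

With or without acknowledgments, $J(1,\beta)=A_o^2\,\mathrm e^{-\beta/2}\,\mathbb E\min\{1,\mathrm e^\beta R\}$. This equals $\mathrm e^{-\zeta}$ on $[0,\ln4]$ and is smaller afterwards. So $\Lambda=\mathrm e^{-\zeta}$.

Put $\mu=\ln4/(b^{\max}+\frac12)$ and $\psi(d)=\frac\mu2(d+\frac12)^2$. For every possible deficit $d$ we have $\psi'(d)\in[0,\ln4]$. Since $\psi$ increases on $[-\frac12,\infty)$ and $|u-\frac12|=\frac12$,

$$
\psi(d[t+1])\ge\psi(d[t])+\psi'(d[t])\bigl(u[t]-\tfrac12\bigr)+\mu/8.
$$

Under any policy, it follows that

$$
\mathbb E\bigl[g[t]\,\mathrm e^{\psi(d[t+1])}\mid\mathcal F_t\bigr]\ge\mathrm e^{\mu/8-\zeta}\,\mathrm e^{\psi(d[t])}.
$$

As $\psi$ is bounded on $[0,b^{\max}]$, we get $\mathbb ES(t,0)\ge c\,\mathrm e^{(\mu/8-\zeta)t}$ with $c>0$. By Proposition 1, the requirement forces $\mu<8\zeta$. ∎

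## VII. Conclusions

Average reception and harvesting rates do not decide mean-square stability. Under i.i.d. fading, bounded i.i.d. harvests and reliable reports with bounded delay, the index $\Lambda$ decides it for simultaneously triangularizable plants with large enough batteries. A decentralized algorithm attains the whole region, and the delay does not shrink it.

For other plants, $\Lambda<1$ is sufficient, but we have not shown it to be necessary. Theorem 11 is exact for those plants and for prescribed batteries, although it gives no bound on the horizons involved. Unknown distributions, harvests with memory and unreliable reports are not covered.
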